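# Optimal alignment and matching tests for high-dimensional tensor signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best power of a polynomial-time test of whether the signal in a noisy low-rank tensor is aligned with given directions. The answer is an explicit normal power curve. It holds for every order and rank, for smooth non-Gaussian noise, and for signal strengths almost up to the threshold of efficient recovery. Tests that approach the curve are constructed unconditionally. That no polynomial-time test exceeds it is deduced from the hypergraphic planted clique conjecture, by a reduction that preserves the exact constant. The main step shows that the tensor contraction is a sufficient statistic for polynomial-time algorithms, including in regimes where it is far from statistically sufficient. We also obtain the limits of efficient signal matching between two tensors.

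## 1 Introduction

Tensor data in imaging, genomics and video analysis are often modelled as a low-rank signal observed in noise. Fix $d\ge3$ and $R\ge1$, let $N=n_1+\dots+n_d$, and consider
$$T=S+N^{-1/2}X,\qquad S=\sum_{r=1}^R\beta_r\,x^{(r,1)}\otimes\cdots\otimes x^{(r,d)}.\tag{1.1}$$
Here $x^{(r,l)}\in\mathbb R^{n_l}$ are unit vectors, and $X$ has i.i.d. standardized entries. Exhaustive search can estimate a signal of large constant strength, whereas the known efficient methods need strength of order $N^{(d-2)/4}$ [RM, ZX].

For signals too weak to be recovered, Liu, Wang and Yao [LWY] proposed the *alignment test*. Given unit reference vectors $a^{(l)}\in\mathbb R^{n_l}$, its null hypothesis is
$$H_0:\quad a^{(l)}\perp x^{(r,l)}\quad\text{for all }r,l.$$
Their procedure uses the contraction $\boldsymbol\Phi_d(T,a)$ of [SGC]. This is the $N\times N$ matrix whose $(l,k)$ block, for $l\ne k$, is $T$ contracted with the references in all other modes. They prove a central limit theorem for its linear spectral statistics, and reject when its Frobenius norm is large. In their *matching test*, the references are estimated from a second tensor.

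Two questions remain. How much power can an alignment test have? Is anything lost when order $N^d$ observations are contracted to order $N^2$?

The simplest case shows the form of our answers. Let $d=3$, $R=1$ and $\beta\le N^{1/4-\varepsilon}$. Suppose that only the first mode is aligned, with $\langle x^{(1)},a^{(1)}\rangle=\rho$. Let $n_l/N\to\mathfrak c_l$, let $J$ be the Fisher information of the noise, and put $\tau=\lim J^2\beta^4\rho^4/(\mathfrak c_2\mathfrak c_3)$. Under the hypergraphic planted clique conjecture, the optimal polynomial-time power at level $\alpha$ is
$$1-\Phi\Big(z_\alpha-\sqrt{-\tfrac12\log(1-\tau)}\Big)\quad\text{if }\tau<1,\qquad\qquad1\quad\text{if }\tau\ge1.\tag{1.2}$$
For Gaussian noise, the contraction suffices to approach this power. Yet for large $\beta$, exhaustive search detects overlaps that are smaller by a factor of nearly $\sqrt N$.

Exact power curves are known for spiked matrices without a computational constraint [OMH, EKJ, BM], and non-Gaussian noise is treated there by an entrywise score transform [PWBM, CL]. Moitra and Wein [MW] first obtained an exact curve for efficient tests, in the spiked Wigner model, and introduced the view of the spectrum as a computationally sufficient statistic. Their result assumes a quantitative strengthening of the low-degree conjecture for that model.

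For tensors, reductions from hypergraphic planted clique locate thresholds up to factors $N^{o(1)}$ [ZX, BB]. Finer results concern message passing [TMZK] or low-degree polynomials [FS]. Nagda and Raghavendra [NR] use a reduction to find the optimal, vanishing, advantage in planted clique itself. We know of no published reduction that yields a nondegenerate optimal power curve.

Our contributions are the following.

(i) We prove that, below an explicit spectral threshold, an efficient algorithm cannot tell $T$ from a tensor rebuilt from its contraction and fresh noise (Theorem 3.1). For signals of bounded strength that are statistically unrecoverable, this holds for all algorithms and needs no conjecture (Theorem 3.2).

(ii) We give an efficient change from Gaussian to non-Gaussian noise that costs arbitrarily little Fisher information on a prescribed delocalized subspace (Theorem 3.3).

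(iii) We obtain the exact polynomial-time power envelope of the alignment test (Theorem 4.1, the main result), and its consequences for matching (Theorem 4.2).

Section 2 studies the contracted data, §3 states the sufficiency theorems, and §4 applies them to the two tests. The remaining proofs are in the supplement.

We use the following notation.

(i) $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_q$ the entrywise $\ell^q$ norm, and $\|\cdot\|_{\rm op}$ the operator norm. The letter $W$ denotes a fresh standard Gaussian array.

(ii) $\Phi$ is the standard normal distribution function, and $\Phi(z_\alpha)=1-\alpha$.

(iii) $P\triangleleft Q$ means that $Q_N(\mathcal E_N)\to0$ implies $P_N(\mathcal E_N)\to0$.

(iv) An *efficient* algorithm is a sequence of randomized polynomial-time algorithms, which may depend on the parameters of the problem. It may use real arithmetic, sample Gaussians, sample the noise law and evaluate its score. Tests take values in $[0,1]$.

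## 2 The likelihood ratio of the contracted tensor

Write $Y=\sqrt N\,T=\theta+X$, where $\theta=\sqrt N\,S$. Let $E_l=(a^{(l)})^\perp$, $m_l=n_l-1$ and $c_l=m_l/N$.

For $U\subseteq[d]$, define $Y_U\in\bigotimes_{l\in U}E_l$ by contracting each mode $l\notin U$ with $a^{(l)}$ and projecting each mode $l\in U$ onto $E_l$. The map $Y\mapsto(Y_U)_U$ is an isometry. Thus $Y_\emptyset$ is a scalar, $Y_l$ is a vector, and $Y_{lk}=Y_{kl}^\top$ is a matrix.

Let $\Pi$ be the orthogonal projection that keeps the components with $|U|\le2$. Then $\Pi Y$ and $\boldsymbol\Phi_d(T,a)$ determine each other. We call a signal *null* if $S_U=0$ for all $U\ne[d]$, as is the case under $H_0$.

Every signal of rank at most $R$ can be written as
$$S_U=\Big(\bigotimes_{l\in U}V_l\Big)C_U,\qquad U\subseteq[d],\tag{2.1}$$
with isometries $V_l:\mathbb R^R\to E_l$, called *frames*, and *cores* $C_U\in(\mathbb R^R)^{\otimes U}$.

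**Assumption 2.1 (Dimensions).** $c_l\to\mathfrak c_l>0$ for every $l$.

**Assumption 2.2 (Signal).** The signal has the form (2.1). For $|U|\le2$, the array $N^{(2-|U|)/4}C_U$ has a limit $\bar C_U$. For $|U|\ge3$, we have $\|C_U\|\le N^{(|U|-2)/4-\varepsilon}$, where $\varepsilon\in(0,1/4)$ is fixed.

**Assumption 2.3 (Noise).** One of the following holds.

(a) The noise is Gaussian, and $J=1$.

(b) The noise has a positive density $p$ whose score $h=-p'/p$ is $C^2$, with $h,h',h''$ of polynomial growth. Its tails satisfy $\mathbb P(|X_i|>t)=O(e^{-t^\gamma})$ for some $\gamma>0$. The references satisfy $\|a^{(l)}\|_\infty\le N^{-\varepsilon}$. We put $J=\mathbb Eh(X_i)^2$.

**Remark 2.1.** The scales in Assumption 2.2 are those at which the problem is nontrivial. For Gaussian noise, if $N^{(2-|U|)/4}\|C_U\|\to\infty$ for some $U\ne[d]$, then the chi-square statistic $\|Y_U\|^2$ gives a consistent test. For $U=[d]$, the scale $N^{(d-2)/4}$ is that of efficient recovery.

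The group $\prod_lO(E_l)$ rotates the frames and fixes the references. In the orthogonal model of [LWY], an orbit consists of all signals with given strengths $\beta_r$ and overlaps $\langle x^{(r,l)},a^{(l)}\rangle$. Let $\mathbb P_S$ be the law of $Y$ when the signal is uniform on the orbit of $S$, so that the frames are independent and uniform. Let $\mathbb P_0$ be the law of pure noise.

In case (a), we call every signal *admissible*. In case (b), we require $\|\theta\|_4\le N^{-\varepsilon/3}$. A uniform point of the orbit is admissible with probability tending to one. Indeed, the columns of $V_l$ have $\ell^4$ norm $O_P(N^{-1/4})$, and $\|a^{(l)}\|_4\le N^{-\varepsilon/2}$, so $\|\theta\|_4=O_P(N^{-\varepsilon/2})$.

On the space of tuples $G=(G_1,\dots,G_d)$ of $R\times R$ matrices, define a self-adjoint operator $\mathcal K$ and a vector $b$ by
$$(\mathcal KG)_l=J\sum_{k\ne l}\frac{\bar C_{lk}G_k\bar C_{lk}^\top}{\sqrt{\mathfrak c_l\mathfrak c_k}},\qquad b_l=\frac{J\,\bar C_l\bar C_l^\top}{\sqrt{\mathfrak c_l}}.$$
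If $\|\mathcal K\|_{\rm op}<1$, put
$$\sigma^2=J\bar C_\emptyset^2+\tfrac12\langle b,(I-\mathcal K)^{-1}b\rangle-\tfrac12\log\det(I-\mathcal K).\tag{2.2}$$
Otherwise put $\sigma=\infty$.

We next define the test statistics, which extend the signed cycles of [BM]. A word $w=(l_1,\dots,l_k)$ over $[d]$ has distinct consecutive letters. *Closed* words have $k\ge2$ and $l_k\ne l_1$, and *open* words have $k\ge1$. For the two kinds, respectively, set
$$P_w(Y)=\frac{\operatorname{Tr}(Y_{l_1l_2}\cdots Y_{l_kl_1})}{\sqrt{m_{l_1}\cdots m_{l_k}}},\quad q_w=2k;\qquad\quad P_w(Y)=\frac{Y_{l_1}^\top Y_{l_1l_2}\cdots Y_{l_{k-1}l_k}Y_{l_k}}{\sqrt{m_{l_1}\cdots m_{l_k}}},\quad q_w=2.$$
For the empty word, set $P_\emptyset(Y)=Y_\emptyset$ and $q_\emptyset=1$. The limits $\pi_w=\lim P_w(\sqrt J\theta)$ exist and depend only on the orbit of $S$. Define $\sigma_K$ and symmetric tensors $f_e\in(\operatorname{ran}\Pi)^{\otimes e}$ by
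$$\sigma_K^2=\sum_{|w|\le K}\frac{\pi_w^2}{q_w},\qquad\sum_{|w|\le K}\frac{\pi_w}{q_w}P_w(Y)=\sum_{e=1}^{K+1}f_e[Y^{\otimes e}].$$
Square brackets denote contraction. In cases (a) and (b), respectively, let
$$F_K=\sum_e:\!f_e[Y^{\otimes e}]\!:\,,\qquad F_K=\sum_e\ \sum_{i_1,\dots,i_e\text{ distinct}}f_e(i_1,\dots,i_e)\prod_{j=1}^e\frac{h(Y_{i_j})}{\sqrt J}.$$
Here each $i_j$ indexes an entry of $Y$. The colons mean that each power of an entry is replaced by the monic Hermite polynomial of the same degree. For fixed $K$, the statistic $F_K$ is efficiently computable.

**Proposition 2.1.** *Under Assumptions 2.1–2.3, $\sigma_K\uparrow\sigma$ as $K\to\infty$. For fixed $K$, we have $F_K\Rightarrow\mathcal N(0,\sigma_K^2)$ along every sequence of admissible null signals. Along every sequence of admissible signals in the orbit of $S$, we have $F_K\Rightarrow\mathcal N(\sigma_K^2,\sigma_K^2)$.*

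**Theorem 2.1.** *Under Assumptions 2.1, 2.2 and 2.3(a), suppose that $\sigma<\infty$. Let $L$ be the likelihood ratio of $\Pi Y$ under $\mathbb P_S$ with respect to $\mathbb P_0$. Then $\mathbb E_0L^2\to e^{\sigma^2}$, and $\log L\Rightarrow\mathcal N(-\sigma^2/2,\sigma^2)$ under $\mathbb P_0$.*

Both results are proved in §B.

## 3 Sufficiency of tensor contraction

### 3.1 Main results

We use the following weak form of the hypergraphic planted clique conjecture [ZX, LZ].

**Conjecture $\mathrm{HPC}_d$.** Fix $\gamma\in(0,1/2)$. Consider the $d$-uniform hypergraph on $n$ vertices whose edges are present independently with probability $1/2$. No efficient test detects a clique planted on $\lfloor n^{1/2-\gamma}\rfloor$ uniformly chosen vertices with total error tending to zero along a subsequence.

Let $Y^\flat=\Pi Y+(I-\Pi)W$. This tensor can be generated from the contraction alone.

**Theorem 3.1 (Computational sufficiency).** *Assume $\mathrm{HPC}_d$, Assumptions 2.1, 2.2 and 2.3(a), and $\sigma<\infty$. Then every efficient test $\psi$ satisfies*
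$$\mathbb E_S\,\psi(Y)-\mathbb E_S\,\psi(Y^\flat)\longrightarrow0.$$

**Theorem 3.2 (Statistical sufficiency).** *Under Assumptions 2.1, 2.2 and 2.3(a), let $\sigma<\infty$ and $\|S\|=O(1)$. Suppose that one of the following holds.*

1. *The frames are unrecoverable: two independent posterior samples $V,V'$ given $Y$ satisfy $\max_l\|V_l^\top V_l'\|\to0$ in $\mathbb P_S$-probability.*
2. $\limsup\sum_{|U|\ge3}\|C_U\|^2<\frac12(1-\|\mathcal K\|_{\rm op})\min_l\mathfrak c_l$.

*Then the total variation distance between the laws of $Y$ and $Y^\flat$ under $\mathbb P_S$ tends to zero.*

**Theorem 3.3 (Change of noise).** *Let the noise be as in Assumption 2.3(b), and let $\eta\in(0,1)$. Let $\Pi'$ be a known orthogonal projection on $\mathbb R^{n_1\times\cdots\times n_d}$ with diagonal entries at most $N^{-\varepsilon}$. There is an efficient algorithm which, on input*
$$\sqrt{(1+\eta)J}\;\Pi'\theta+N^{\varepsilon/2}(I-\Pi')\theta+W,$$
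*returns a tensor within total variation distance $o(1)$ of $\theta+X$, uniformly over $\|\theta\|_4\le N^{-\varepsilon/3}$.*

Under Assumption 2.3(b), the diagonal entries of $\Pi$ are at most $d^2N^{-2\varepsilon}$, because $d\ge3$. Hence Theorem 3.3 applies to $\Pi$. The three theorems are proved in §§C–D, §E and §F, respectively.

### 3.2 Outline of the proof

*The obstacle.* Reductions from planted clique lose signal strength. The components with $|U|\ge3$ can afford a loss, but any loss in the contraction would change $\sigma$. Our reduction therefore draws the contraction first, without looking at the hypergraph. It then turns the unknown clique into an approximate posterior sample of the frames.

*A Gaussian posterior.* When $\|\mathcal K\|_{\rm op}<1$, this posterior is contiguous to the law of a normalized Gaussian vector with computable mean and well-conditioned covariance. The approximation is of the kind used for the spherical spin glass [KTJ]. A Gaussian vector is an affine image of a randomly rotated and scaled clique indicator, and the affine map can be applied to noisy tensors without knowing the clique. Planting a vector to fit a separately drawn matrix is in the spirit of [BKW].

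*Normalization.* The Gaussian vector yields frames that are orthonormal only up to $N^{-1/2}$, which is too crude for strong signals. The reduction tries polynomially many normalizations.

*Change of noise.* Each non-Gaussian entry is produced by stopping a Gaussian random walk, through a randomized Skorokhod embedding [Ob]. The walks draw on a common budget of information, as in adaptive composition for Gaussian differential privacy [ST]. Their durations have mean about $J$ and average out on the range of $\Pi$.

## 4 Tests for tensor signals

### 4.1 Testing for alignment

**Theorem 4.1 (Power envelope).** *Let Assumptions 2.1–2.3 hold and let $\alpha\in(0,1)$. Let $S^0$ be any null signal satisfying Assumption 2.2.*

1. *For every $\eta>0$ there is an efficient test whose size tends to $\alpha$ uniformly over admissible null signals, and whose power is eventually at least $1-\Phi(z_\alpha-\sigma)-\eta$ uniformly over the admissible signals in the orbit of $S$.*
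2. *Assume $\mathrm{HPC}_d$. Every efficient test with $\limsup\mathbb E_{S^0}\psi\le\alpha$ satisfies*
$$\limsup_{N\to\infty}\mathbb E_S\psi\le1-\Phi(z_\alpha-\sigma).\tag{4.1}$$
3. *If the noise is Gaussian and both $S$ and $S^0$ satisfy the hypotheses of Theorem 3.2, then part 2 holds for all tests, without any conjecture.*

In particular, under $\mathrm{HPC}_d$, the maximin power of efficient tests is $1-\Phi(z_\alpha-\sigma)$. Since $S^0$ may have the same strengths as $S$, knowing the $\beta_r$ does not help.

*Proof.* For part 1, take $K$ large and reject when $F_K>z_\alpha\sigma_K$. Proposition 2.1 gives the claim. If $\sigma=0$, use $\psi\equiv\alpha$.

For part 2 we may assume $\sigma<\infty$. First let the noise be Gaussian. Under $\mathbb P_{S^0}$ the tensor $Y^\flat$ is pure noise, so Theorem 3.1 gives $\mathbb E_0\psi\le\alpha+o(1)$. Under $\mathbb P_S$, the law of $Y^\flat$ has density $L$ with respect to $\mathbb P_0$. By Theorem 3.1 again, for every $t>0$,
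$$\mathbb E_S\psi=\mathbb E_0[\psi L]+o(1)\le t\alpha+\mathbb E_0(L-t)_++o(1).$$
Pass to the limit using Theorem 2.1, and take $t=e^{\sigma z_\alpha-\sigma^2/2}$. This gives (4.1). The same argument with Theorem 3.2 proves part 3.

For non-Gaussian noise, compose $\psi$ with the algorithm of Theorem 3.3. The result is an efficient test in the Gaussian model with signal
$$\widetilde S=\sqrt{(1+\eta)J}\;\Pi S+N^{\varepsilon/2}(I-\Pi)S,$$
and likewise for $S^0$. The map $S\mapsto\widetilde S$ commutes with rotations of the frames, so the averaged size and power change by $o(1)$. The new signals satisfy Assumption 2.2 with $\varepsilon/2$. The Gaussian case now gives (4.1) with $J$ replaced by $(1+\eta)J$. Let $\eta\downarrow0$. ∎

**Remark 4.1 (Examples).** In the example of §1, the only nonzero components are $S_{23}$ and $S_{123}$, and $\mathcal K$ has eigenvalues $0,\pm\sqrt\tau$. This gives (1.2). For Gaussian noise and equal dimensions, the statistic of [LWY] has drift $2\beta^2\rho^2$ and variance $8/3$. Its power is $1-\Phi(z_\alpha-\sqrt{\tau/6})$, which is about $0.11$ at $\tau=1$ and $\alpha=0.05$. The envelope there is $1$.

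If instead $R=1$, $\beta$ is fixed and all $d$ overlaps equal $\rho\asymp N^{-1/(2d)}$, then $\sigma=\lim\sqrt{JN}\,\beta|\rho|^d$. The drift of [LWY] tends to zero in this case.

**Remark 4.2 (The hypotheses of Theorem 3.1).** Take the example of §1 with Gaussian noise and $|\rho|\le1/2$. Suppose that unit vectors $\hat x,\hat y$ computed from $Y_{123}$ have overlaps with $x^{(2)},x^{(3)}$ bounded away from zero. Then $\hat x^\top Y_{23}\hat y$ is standard normal under $H_0$, and it detects every $\beta|\rho|\gg N^{-1/2}$. Maximum likelihood provides such vectors once $\beta$ exceeds a constant. So the envelope fails for unrestricted tests, and (4.1) cannot hold unless tensor PCA is hard.

The spectral condition is also needed. If $\tau>1$, the top singular vectors of $Y_{23}$ correlate with the signal. Contracting $Y_{123}$ with them distinguishes $Y$ from $Y^\flat$.

**Remark 4.3 (Scope).** The envelope is pointwise: the optimal test uses the limits $\bar C_U$ and the noise density. We do not treat components of order $|U|\ge3$ at their critical scale, or localized references under non-Gaussian noise.

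### 4.2 Testing for matching

Now two independent tensors are observed, with signals $S^{\rm ref}$ and $S$. The *class* of a pair of signals is its orbit under a common rotation from $\prod_lO(n_l)$. The case of two weak signals was left open in [LWY].

**Theorem 4.2.** *Assume $\mathrm{HPC}_d$ and Assumption 2.1.*

1. *Let the noise law be as in Assumption 2.3. Let both signals have rank at most $R$ and norm at most $N^{(d-2)/4-\varepsilon}$. After a uniform common rotation, no efficient test distinguishes the pair from pure noise with nonvanishing advantage. Hence an efficient level-$\alpha$ matching test has worst-case power at most $\alpha+o(1)$, even against identical signals.*
2. *Let the noise be Gaussian, let $S^{\rm ref}=\beta_0\bigotimes_la^{(l)}$ with $\beta_0>0$, and let $S^0,S$ be as in Theorem 4.1. For testing the class of $(S^{\rm ref},S^0)$ against that of $(S^{\rm ref},S)$, the efficient maximin power is at most $1-\Phi(z_\alpha-\sigma)$. Equality holds if the reference tensor yields efficient estimates of the $a^{(l)}$ with error $o_P(N^{-1/4})$, up to an even number of sign changes.*

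For $d=3$, such estimates exist when $\beta_0\gg N^{1/4}$ [ZX, Theorem 1].

*Proof.* For part 1, write both signals with common frames of width $2R$. Apply Lemma D.2 with $\mu=0$ and i.i.d. $\mathcal N(0,1/n_l)$ entries in $u_l$. For non-Gaussian noise, also use Theorem 3.3 with $\Pi'=0$.

The bound in part 2 follows from Theorem 4.1, because an algorithm that knows the $a^{(l)}$ can simulate the reference tensor.

For equality, compute $F_K$ with the estimated references. An even number of sign changes leaves each $P_w$ unchanged. Conditionally on the estimates, we are therefore using the true references after rotating each mode of the target by an angle at most $\varrho=o(N^{-1/4})$. This changes $\theta_U$ by
$$O\Big(\varrho\|\theta_U\|+\sum_{U'\ne U}\varrho^{|U\triangle U'|}\|\theta_{U'}\|\Big)=o(N^{|U|/4}),$$
under either hypothesis. By Lemma B.1 and (B.1), the limit laws of $F_K$ are unchanged. ∎

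---

# Supplementary materials

## A Basic tools

The first tool is elementary. If $Z\sim\mathcal N(z,I)$ and $\|B\|_{\rm op}\le1$, then
$$BZ+\xi\sim\mathcal N(Bz,I)\qquad\text{for independent }\xi\sim\mathcal N(0,I-BB^\top).\tag{A.1}$$
We also use three published results. The first combines the spectral inclusion theorem of [BBvH] with the formula of [Le].

**Lemma A.1.** *Let $M$ be a centered symmetric Gaussian matrix of dimension $O(N)$. Suppose that $\|\mathbb EM^2\|_{\rm op}=O(1)$, and that the covariance matrix of its entries has operator norm $O(1/N)$. For deterministic symmetric $D$ and $Z\succ0$,*
$$\lambda_{\max}(M-D)\le\lambda_{\max}\big(Z^{-1}+\mathbb E[MZM]-D\big)+o_P(1).$$

**Lemma A.2 ([MOO]).** *Consider centered multilinear polynomials of bounded degree and variance, in independent standardized variables with bounded fourth moments. Suppose that the sum of the squared coefficients involving any one variable tends to zero, uniformly in the variable. Then replacing the variables by standard Gaussians does not change the limit law.*

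**Lemma A.3 ([Tr]).** *Let $A_i$ be independent $n\times n$ matrices with $0\preceq A_i\preceq rI$ and $\sum_i\mathbb EA_i\preceq sI$. For $t\in(0,1)$,*
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_iA_i\Big)\ge(1+t)s\Big)\le ne^{-t^2s/(3r)}.$$

## B Proofs for Section 2

**Lemma B.1.** *Fix $K$. Then $\|f_e\|=O(1)$ and $\sum_e:\!f_e[W^{\otimes e}]\!:\ \Rightarrow\mathcal N(0,\sigma_K^2)$. Moreover, if $\|\vartheta_U\|=O(N^{|U|/4})$ for $|U|\le2$, then $\|f_e[\vartheta^{\otimes j}]\|\to0$ for $0<j<e$.*

*Proof.* For $|w|=k\ge1$, the polynomial $P_w$ is a sum over $k$ indices, each of which occurs in exactly two factors. Substitute $\vartheta$ for some of the factors. Let $k_j$ be the number of indices that occur in exactly $j$ substituted factors.

The remaining coefficient tensor is a tensor product of chains of substituted factors and $k_0$ identity matrices. Its norm is therefore
$$O\big(N^{-k/2}\,N^{(2k_2+k_1)/4}\,N^{k_0/2}\big)=O(N^{-k_1/4}).$$
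For a nonempty proper subset of the factors, $k_1\ge1$. This proves both norm bounds.

For the limit law, note that $W_\emptyset$ is Gaussian and independent of the other components. In $:\!P_w(W)\!:$, the terms in which two indices of the same mode coincide have total $L^2$ norm $O(N^{-1/2})$. Indeed, there are $O(N^{k-1})$ such terms, and each Hermite monomial occurs boundedly often among them. We discard these terms.

Call a pair (mode, index value) a vertex. Each remaining term is a product of entries along a cycle or a path with distinct vertices, or has the form $y^2-1$.

In a product of such terms with nonzero mean, every entry that occurs must occur in at least two terms. The same then holds for every vertex. After normalization, only products in which each vertex is used by exactly two terms contribute in the limit. In such a product, two terms that share a vertex share all their entries at that vertex. By connectedness, they coincide. The limiting moments are therefore sums over pairings, and the limit is Gaussian.

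Finally, a monomial of variance one arises from $q_w$ choices of word and indices. A term $y^2-1$ has variance two and arises from $q_w/2$ choices. In both cases the variances add up to $\sum_w\pi_w^2/q_w$. ∎

*Proof of Proposition 2.1.* The map $G\mapsto BGB^\top$ has trace $(\operatorname{Tr}B)^2$. Hence
$$\sum_{w\text{ closed},\,|w|=k}\pi_w^2=\operatorname{Tr}\mathcal K^k,\qquad\sum_{w\text{ open},\,|w|=k}\pi_w^2=\langle b,\mathcal K^{k-1}b\rangle.$$
Since $\operatorname{Tr}\mathcal K=0$, summation gives $\sigma_K\uparrow\sigma$ when $\|\mathcal K\|_{\rm op}<1$. Otherwise $\operatorname{Tr}\mathcal K^{2j}\ge1$ for all $j$, and $\sigma_K\uparrow\infty$.

In case (a), the translation formula for Hermite polynomials gives
$$F_K=\sum_e\sum_{j=0}^e\binom ej:\!f_e[\theta^{\otimes j}\otimes W^{\otimes(e-j)}]\!:.\tag{B.1}$$
For a null signal, $\Pi\theta=0$, so only $j=0$ remains. On the orbit of $S$, the terms with $0<j<e$ vanish in $L^2$, and those with $j=e$ add up to $\sigma_K^2+o(1)$. Lemma B.1 finishes this case.

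In case (b), write $h(Y_i)/\sqrt J=\nu_i+\xi_i$ with $\mathbb E\xi_i=0$. Since $\mathbb Eh(X_i)=0$ and $\mathbb Eh'(X_i)=J$, Taylor's formula gives
$$\nu_i=\sqrt J\,\theta_i+O(\theta_i^2),\qquad\mathbb E\xi_i^2=1+o(1),\qquad\mathbb E\xi_i^4=O(1),$$
uniformly in $i$. By admissibility, $\|\nu-\sqrt J\theta\|\to0$ and $\|\nu\|_4\to0$. All contractions $f_e[\theta^{\otimes j}]$ are bounded, so $f_e[\nu^{\otimes j}]=f_e[(\sqrt J\theta)^{\otimes j}]+o(1)$ in norm.

Expand $F_K$ into terms with $j$ factors $\nu$ and $e-j$ factors $\xi$. Use inclusion–exclusion to remove the distinctness constraints that involve the indices of $\nu$. Each correction corresponds to a nontrivial partition of the $e$ slots, and is bounded as follows.

- Contracting the singleton $\nu$-slots leaves a tensor of bounded norm.
- A block of $s\ge2$ $\nu$-slots multiplies the norm by at most $\|\nu\|_{2s}^s=o(1)$.
- A block of one $\xi$-slot and $s\ge1$ $\nu$-slots multiplies it by at most $\|\nu\|_\infty^s=o(1)$.

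So the corrections vanish in $L^2$, and the terms with $j\ge1$ have the same limits as in case (a).

It remains to treat $j=0$. Let $\ell=\max_i\Pi_{ii}\to0$. Since $f_e\in(\operatorname{ran}\Pi)^{\otimes e}$,
$$\|f_e(i,\cdot)\|^2\le\ell\|f_e\|^2,\qquad\sum_i\|f_e(i,i,\cdot)\|^2\le\ell\|f_e\|^2.$$
Standardizing the $\xi_i$ changes the sum by $o(1)$ in $L^2$. By the first inequality, Lemma A.2 then replaces them by Gaussians. By the second, the diagonal terms can be restored at a cost $o(1)$ in $L^2$. Lemma B.1 gives the limit. ∎

*Proof of Theorem 2.1.* Let $V,V'$ be independent uniform frames, with signals $\theta,\theta'$, and put $G_l=\sqrt{m_l}\,V_l^\top V_l'$. Then $\mathbb E_0L^2=\mathbb E\exp\langle\Pi\theta,\Pi\theta'\rangle$, and
$$\langle\Pi\theta,\Pi\theta'\rangle=NC_\emptyset^2+\langle b_N,G\rangle+\tfrac12\langle G,\mathcal K_NG\rangle.\tag{B.2}$$
Here $b_N\to b$ and $\mathcal K_N\to\mathcal K$ are the finite-$N$ versions of $b$ and $\mathcal K$.

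The $G_l$ are independent. By the formula for a corner of a Haar matrix [Ea], their densities are proportional on their support to
$$\det(I-G_l^\top G_l/m_l)^{(m_l-2R-1)/2}\le\exp\big(-(1-o(1))\|G_l\|^2/2\big).\tag{B.3}$$
The left side converges pointwise to $e^{-\|G_l\|^2/2}$. As $\|\mathcal K\|_{\rm op}<1$, dominated convergence and a Gaussian integral give $\mathbb E_0L^2\to e^{\sigma^2}$.

We finish with the argument of [Ja]. Let $(L_\infty,F_\infty)$ be a subsequential limit of $(L,F_K)$ under $\mathbb P_0$. Uniform integrability and Proposition 2.1 give $\mathbb E[L_\infty\mid F_\infty]=e^{F_\infty-\sigma_K^2/2}$. Therefore
$$\mathbb E\big(L_\infty-e^{F_\infty-\sigma_K^2/2}\big)^2\le e^{\sigma^2}-e^{\sigma_K^2}.$$
Letting $K\to\infty$ identifies the law of $L_\infty$. ∎

## C The posterior distribution of the frames

In this section the noise is Gaussian and $\sigma<\infty$. Put $\omega=(Y_U)_{|U|\le2}$. We regard $u=(u_1,\dots,u_d)$, with $u_l\in\mathbb R^{m_l\times R}$, as a vector of dimension $m=R\sum_lm_l$. Define
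$$\delta_l=u_l^\top u_l-I,\qquad V_l(u)=u_l(u_l^\top u_l)^{-1/2},\qquad\vartheta(u)=\Big(\sqrt N\big(\textstyle\bigotimes_{l\in U}u_l\big)C_U\Big)_{|U|\le2}.$$
Let $P$ be the joint law of $(V,\omega)$ under $\mathbb P_S$.

**Proposition C.1.** *There is an efficient sampler of triples $(\omega,\mu,\Lambda)$, with $\|\mu\|\le N^{-1/4}\log N$ and $\|\Lambda\|_{\rm op}=O(1)$, that has the following property. Let $\widetilde P$ be the law of $(u,\omega)$, where $u=\mu+\Lambda g$ and $g\sim\mathcal N(0,I_m/N)$ is independent of the triple. Then, for any events $\mathcal E_N$,*
$$\widetilde P\big((V(u),\omega)\in\mathcal E_N,\ u_l^\top u_l\succeq I/4\text{ for all }l\big)\to0\quad\Longrightarrow\quad P(\mathcal E_N)\to0.$$

*Proof.* **Step 1: a Gaussian prior.** Under a law $P^{\rm g}$, let $u_l$ have i.i.d. $\mathcal N(0,1/m_l)$ entries, and let $\omega=\vartheta(u)+W$. The frames $V(u)$ are then uniform, and $\|\delta\|=O(N^{-1/2})$ in every $L^q$.

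It follows that $\|\vartheta(u)-\vartheta(V(u))\|=O_P(1)$. Gaussian laws whose means are a bounded distance apart are mutually contiguous. So $P$ and the law of $(V(u),\omega)$ under $P^{\rm g}$ are mutually contiguous. It suffices to construct $\widetilde P$ with $P^{\rm g}\triangleleft\widetilde P$.

Expand $\|\vartheta(u)\|^2$ around $u_l^\top u_l=I$. The $P^{\rm g}$-density of $u$ given $\omega$ is then proportional to
$$\exp\Big(-\frac N2\langle u,Au\rangle+N\langle y,u\rangle-\phi(u)\Big).\tag{C.1}$$
Here $A=D-M$, and
$$(Du)_l=u_lD_l,\qquad D_l=c_lI+C_lC_l^\top+\sum_{k\ne l}C_{lk}C_{kl},\qquad(Mu)_l=N^{-1/2}\sum_{k\ne l}Y_{lk}u_kC_{kl},$$
$$y_l=N^{-1/2}Y_lC_l^\top,\qquad\phi(u)=\frac N2\sum_{l<k}\operatorname{Tr}(C_{kl}\delta_lC_{lk}\delta_k).$$
We have $\|y\|=O_P(N^{-1/4})$, and
$$|\phi|=O(N\|\delta\|^2),\qquad\|\nabla\phi\|=O(N\|\delta\|\,\|u\|).\tag{C.2}$$

**Step 2: a spectral gap.** First suppose that $\omega$ is pure noise. Then $M$ satisfies the hypotheses of Lemma A.1. If $Z$ acts by $u_l\mapsto u_lZ_l$, then $\mathbb E[MZM]$ acts by $u_l\mapsto u_l\sum_{k\ne l}c_kC_{lk}Z_kC_{kl}$.

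Let $G=\sum_{j\ge0}\mathcal K_N^j(I,\dots,I)$ and $H_l=G_l/\sqrt{c_l}$. These matrices are bounded and positive definite, and
$$c_lH_l-\sum_{k\ne l}C_{lk}H_kC_{kl}=\sqrt{c_l}\,I.$$
Take $Z_l=(I+tH_l)/c_l$. Since $(I+tH_l)^{-1}\preceq I-tH_l+t^2H_l^2$,
$$Z_l^{-1}+\sum_{k\ne l}c_kC_{lk}Z_kC_{kl}-D_l\preceq-t\sqrt{c_l}\,I+t^2c_lH_l^2\preceq-2\kappa I$$
for small constants $t,\kappa>0$. Lemma A.1 shows that $A\succeq\kappa I$ with probability tending to one.

By Step 1 and the bound $\mathbb E_0L^2=O(1)$, the same holds under $P^{\rm g}$. Hence the event
$$\mathcal G=\{A\succeq\kappa I,\ \|A^{-1}y\|\le N^{-1/4}\log N\}$$
has $P^{\rm g}$-probability tending to one.

The sampler draws $\omega$ from its $P^{\rm g}$-marginal. On $\mathcal G$ it returns $\mu=A^{-1}y$ and a Cholesky factor $\Lambda$ of $A^{-1}$. Otherwise it returns $\mu=0$ and $\Lambda=I$.

**Step 3: the density ratio.** On $\mathcal G$, (C.1) and Jensen's inequality give
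$$\frac{dP^{\rm g}}{d\widetilde P}=\frac{e^{-\phi(u)}}{\widetilde{\mathbb E}[e^{-\phi}\mid\omega]}\le\exp\big(-\phi(u)+\widetilde{\mathbb E}[\phi\mid\omega]\big).\tag{C.3}$$
We show that the right side is bounded in $P^{\rm g}$-probability. This holds for $\phi(u)$ by (C.2).

Each entry of $\delta$ is a constant plus $\langle u,Bu\rangle$, where $B$ is symmetric and $\|B\|_{\rm op}\le1$. On $\mathcal G$, its conditional variance under $\widetilde P$ is $O(1/N)$.

To control its conditional mean, integrate the vector field $\mathsf F(u)=A^{-1}B(u+\mu)$ by parts against (C.1). This is legitimate because the posterior is a Gaussian prior times a bounded likelihood. We obtain
$$\operatorname{Tr}(A^{-1}B)=\mathbb E^{\rm g}\big[N\langle u,Bu\rangle-N\langle\mu,B\mu\rangle+\langle\mathsf F,\nabla\phi\rangle\mid\omega\big].$$
On the other hand, $\widetilde{\mathbb E}[\langle u,Bu\rangle\mid\omega]=N^{-1}\operatorname{Tr}(A^{-1}B)+\langle\mu,B\mu\rangle$. Combining these identities with (C.2) gives, on $\mathcal G$,
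$$\big\|\widetilde{\mathbb E}[\delta\mid\omega]\big\|=O\Big(\mathbb E^{\rm g}\big[\|\delta\|(1+\|u\|^2)\mid\omega\big]\Big).$$
The right side has $P^{\rm g}$-mean $O(N^{-1/2})$. Thus $N\,\widetilde{\mathbb E}[\|\delta\|^2\mid\omega]$ is bounded in probability, and so is (C.3). This proves $P^{\rm g}\triangleleft\widetilde P$. ∎

## D The reduction from hypergraphic planted clique

The first lemma adapts known constructions. The conversion of bits to Gaussians goes back to [MaW]. The use of guessed clique vertices to fill in repeated indices is from [BB].

**Lemma D.1.** *Let $\gamma=\varepsilon/(2d)$, $n=m+d-1$ and $r=O(\log^3m)$. From an instance of $\mathrm{HPC}_d$ one can efficiently compute at most $n^{d-1}$ arrays, each consisting of $r$ tuples $(Z_1,\dots,Z_d)$ with $Z_j\in(\mathbb R^m)^{\otimes j}$. Up to a total variation error smaller than every power of $m$, the following hold.*

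1. *Without a clique, each array is standard Gaussian noise.*
2. *Given the clique, there are an array and a unit vector $v$ for which the $r$ tuples are independent copies of $(m^{j/4-\varepsilon/2}v^{\otimes j}+W_j)_{j\le d}$.*

*Proof.* We make one array for each tuple $(w_1,\dots,w_{d-1})$ of distinct vertices. Identify the other vertices with $[m]$. For $I\subseteq[m]$ with $1\le|I|\le d$, read the bit of the edge $I\cup\{w_1,\dots,w_{d-|I|}\}$. These edges are distinct.

Without a clique, the bits are independent and fair. If all the $w_j$ lie in the clique, let $\mathcal C\subseteq[m]$ be the rest of it. Then the bit of $I$ is $1$ when $I\subseteq\mathcal C$, and the other bits are independent and fair.

Let $\lambda=1/\log m$, and let $\varphi$ be the standard normal density. Replace a bit $1$ by a draw from $\varphi(z-\lambda)$. Replace a bit $0$ by a draw from the density proportional to $(2\varphi(z)-\varphi(z-\lambda))_+$. The discarded negative part has mass $e^{-\Omega(\log^2m)}$. Up to the stated error, we obtain independent variables $\zeta_I\sim\mathcal N(\lambda\mathbf 1\{I\subseteq\mathcal C\},1)$, which are centered if there is no clique.

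Put $k=|\mathcal C|$, a known number, and $v=\mathbf 1_{\mathcal C}/\sqrt k$. Apply (A.1) to the linear map that lists, $r$ times, the numbers
$$m^{j/4-\varepsilon/2}k^{-j/2}\lambda^{-1}\zeta_{\{i_1,\dots,i_j\}},\qquad j\le d,\quad i_1,\dots,i_j\in[m].$$
Its operator norm is $O(\sqrt r\,m^{-\varepsilon/4}\log m)$, which is eventually at most one. ∎

For the next lemma, let $m_l\asymp N$ be arbitrary. Let $\Theta(V)$ be a list of boundedly many tensors $\sqrt N(\bigotimes_{l\in U}V_l)C$, each with its own $U$ and a core satisfying $\|C\|\le N^{(|U|-2)/4-\varepsilon}$. For a test $\psi$ and fixed $(\omega,V)$, put
$$\Delta(\omega,V)=\mathbb E\,\psi(\omega,\Theta(V)+W)-\mathbb E\,\psi(\omega,W).$$

**Lemma D.2.** *Assume $\mathrm{HPC}_d$. Let $(\omega,\mu,\Lambda)$ be efficiently samplable, with $\|\mu\|\le N^{-1/4}\log N$ and $\|\Lambda\|_{\rm op}=O(1)$. Let $u=\mu+\Lambda g$ with independent $g\sim\mathcal N(0,I_m/N)$. For every efficient $\psi$ and every $\eta>0$,*
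$$\mathbb P\big(|\Delta(\omega,V(u))|>\eta,\ u_l^\top u_l\succeq I/4\text{ for all }l\big)\to0.\tag{D.1}$$

*Proof.* Suppose that the probability stays bounded below along a subsequence. We construct a test for the clique.

For each array of Lemma D.1, run $\lceil\log N\rceil$ rounds, each using $r_0=\lceil\log^2N\rceil$ of its tuples. In each round, draw afresh a triple $(\omega,\mu,\Lambda)$, a Haar matrix $O\in O(m)$, and a radius $\varrho$ distributed as $\|g\|$. Skip the round if $\varrho>2\sqrt{m/N}$, which has probability $o(1)$. For any fixed unit vector $v$, the vector $u=\mu+\varrho\Lambda Ov$ has the law in the statement, jointly with $\omega$.

Let $\Gamma=(\Gamma_l)$ range over an $N^{-d}$-net of the tuples of $R\times R$ matrices with $\|\Gamma_l\|_{\rm op}\le2$. The net has polynomial size. Multilinear expansion gives
$$\Theta\big((u_l\Gamma_l)_l\big)=B_0+\sum_{j=1}^dB_j\,v^{\otimes j}$$
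with known linear maps $B_j$. A tensor of order $|U|$ carries a factor at most $N^{|U|/4-\varepsilon}$, and each occurrence of $\mu$ contributes at most $N^{-1/4}\log N$. Therefore
$$\|B_j\|_{\rm op}=O(N^{j/4-\varepsilon}\log^dN),\qquad0\le j\le d.$$

Apply (A.1) to the map $(Z_j)\mapsto\sum_{j\ge1}m^{-j/4+\varepsilon/2}B_jZ_j$, whose norm is $o(1)$, and add $B_0$. From the array in Lemma D.1(2), this produces $r_0$ independent samples of $\Theta((u_l\Gamma_l)_l)+W$. From pure noise, it produces samples of $B_0+W$.

Average $\psi(\omega,\cdot)$ over these samples, and subtract its average over $r_0$ samples of pure noise. Declare a clique if, for some array, round and net point, the difference exceeds $\eta/2$ in absolute value.

By Hoeffding's inequality, each difference is within $\eta/4$ of its conditional mean, except with probability $e^{-\Omega(\log^2N)}$. This survives a union bound over polynomially many choices. Without a clique, every conditional mean is $O(\|B_0\|)=o(1)$. So the type I error tends to zero.

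With a clique, consider the array in Lemma D.1(2). Its rounds are independent given $v$, so with probability tending to one the event in (D.1) occurs in some round. In that round, a net point is within $N^{-d}$ of $((u_l^\top u_l)^{-1/2})_l$. For this point,
$$\|\Theta((u_l\Gamma_l)_l)-\Theta(V(u))\|=O(N^{d/4-d}).$$
The conditional mean then exceeds $\eta-o(1)$ in absolute value, and the clique is detected. This contradicts $\mathrm{HPC}_d$. ∎

*Proof of Theorem 3.1.* Let $\Theta$ list the components with $|U|\ge3$. Under $\mathbb P_S$, conditionally on $(V,\omega)$, these components of $Y$ have the law of $\Theta(V)+W$. Hence
$$\mathbb E_S\psi(Y)-\mathbb E_S\psi(Y^\flat)=\mathbb E_P\,\Delta(\omega,V).$$
Lemma D.2 and Proposition C.1 show that $\Delta\to0$ in $P$-probability. Since $|\Delta|\le1$, the theorem follows. ∎

## E Proof of Theorem 3.2

We truncate the second moment by the posterior overlap, an idea used in [MSS]. Let $\mathcal L=d\mathbb P_S/d\mathbb P_0$. For $r\in(0,1]$, let $\chi$ be the indicator of $\max_l\|V_l^\top V_l'\|_{\rm op}\le r$. Let $q(Y)$ be the mean of $\chi$ for two independent posterior samples. Then
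$$\mathbb E_0[\mathcal L^2q]=\mathbb E\big[\chi\,e^{\langle\theta,\theta'\rangle}\big].$$

In the notation of (B.2), the components with $|U|\ge3$ contribute $o(1)$ to $\langle\theta,\theta'\rangle$ for each fixed $G$. On $\{\chi=1\}$, their contribution is at most
$$r\,\|G\|^2\sum_{|U|\ge3}\|C_U\|^2\big/\min_lc_l.$$
Choose $r$ so that the coefficient of $\|G\|^2$ has upper limit below $\frac12(1-\|\mathcal K\|_{\rm op})$. Under hypothesis 2, take $r=1$. By (B.3) and dominated convergence, $\mathbb E_0[\mathcal L^2q]\to e^{\sigma^2}$.

Under either hypothesis, $q\to1$ in $\mathbb P_S$-probability. Choose $\eta_N\to0$ such that $\mathcal E=\{q\ge1-\eta_N\}$ has $\mathbb P_S$-probability tending to one. Then
$$\mathbb E_0(\mathcal L\mathbf 1_{\mathcal E}-L)^2\le2e^{\sigma^2}-2\,\mathbb E_S[L\mathbf 1_{\mathcal E}]+o(1).$$
By Theorem 2.1 and Le Cam's third lemma, $\log L\Rightarrow\mathcal N(\sigma^2/2,\sigma^2)$ under $\mathbb P_S$. Fatou's lemma gives $\liminf\mathbb E_S[L\mathbf 1_{\mathcal E}]\ge e^{\sigma^2}$, so the left side tends to zero.

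Since also $\mathbb E_0[\mathcal L\mathbf 1_{\mathcal E^c}]\to0$, we get $\mathbb E_0|\mathcal L-L|\to0$. ∎

## F Proof of Theorem 3.3

**Step 1: adaptive measurements.** Put $\mathcal I=(1+\eta)J\,\Pi'+N^\varepsilon(I-\Pi')$. Multiplying the input by $\mathcal I^{1/2}$ gives $Z\sim\mathcal N(\mathcal I\theta,\mathcal I)$.

If $0\preceq Q\prec\mathcal I$, draw $\xi\sim\mathcal N(0,Q-Q\mathcal I^{-1}Q)$ and set $Z'=Q\mathcal I^{-1}Z+\xi$. A covariance computation shows that $Z'$ and $Z-Z'$ are independent, with
$$Z'\sim\mathcal N(Q\theta,Q),\qquad Z-Z'\sim\mathcal N\big((\mathcal I-Q)\theta,\ \mathcal I-Q\big).$$

Let $t_0=N^{-8d}$. The choice $Q=t_0e_ie_i^\top$ extracts one $\mathcal N(\theta_it_0,t_0)$ increment and leaves an independent observation of the same form. We can repeat this adaptively.

In this way we simulate independent random walks, one for each entry $i$, and stop walk $i$ at a stopping time $t_i\in t_0\mathbb N$. The simulation is exact on the event
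$$\operatorname{diag}(t_i)\prec\mathcal I.\tag{F.1}$$
It therefore suffices to analyze independent walks and to show that (F.1) holds with probability tending to one.

**Step 2: one entry.** Choose $B=(\log N)^{O(1)}$ with $\mathbb E[1+h(X_i)^2;\ |h(X_i)|>B]\le N^{-2d}$. Note that $|\theta_i|B=o(1)$ uniformly in $i$.

Write $s_\pm=h(y_\pm)$ and $\bar h=\mathbb Eh(X_i)_+=\mathbb Eh(X_i)_-$. The function
$$\bar h^{-1}(s_+-s_-)\,p(y_-)\,p(y_+)\,\mathbf 1\{s_-\le0<s_+\}$$
is a probability density. By rejection sampling, draw $(y_-,y_+)$ from it conditionally on $|s_\pm|\le B$. This event has probability $1-O(N^{-2d})$.

Run the walk $w_t$ from zero until the first time $t_i$ at which it lies outside $(s_-,s_+)$. Output $y_+$ if it exits above, and $y_-$ otherwise.

In each time interval of length $2B^2$, the walk exits with probability bounded below. Hence
$$\mathbb Et_i=O(B^2),\qquad\mathbb P(t_i>B^2\log^2N)\le e^{-\Omega(\log^2N)}.\tag{F.2}$$

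Let $f(z)=(1-e^{-2\theta_iz})/(2\theta_i)$, with $f(z)=z$ if $\theta_i=0$. Then $f(w_t)$ is a martingale. Before exit, its increments have conditional fourth moments $O(t_0^2)$. Summing over the steps, the largest increment has $L^4$ norm $O((t_0\mathbb Et_i)^{1/4})=O(N^{-d})$. The same bound holds for the increments of $w_t$.

Let $P_\pm$ be the two exit probabilities given $(y_-,y_+)$. Optional stopping gives
$$P_+f(s_+)+P_-f(s_-)=O(N^{-d}).$$
For $|z|\le B$ we have $f(z)=z(1-\theta_iz+O(\theta_i^2B^2))$. Also,
$$\frac{f(s_+)-f(s_-)}{s_+-s_-}=1-\theta_i(s_++s_-)+O(\theta_i^2B^2).$$
Solving for the exit probabilities yields
$$(s_+-s_-)P_\pm=|s_\mp|\big(1+\theta_is_\pm+O(\theta_i^2B^2)\big)+O(N^{-d}).$$
Integrate over the endpoint that is not output. The output then has density
$$p_i(y)=p(y)\big(1+\theta_ih(y)+O(\theta_i^2B^2+N^{-d})\big)\mathbf 1\{|h(y)|\le B\}.\tag{F.3}$$

Since $(\sqrt p)''=\sqrt p\,(h^2/4-h'/2)$ belongs to $L^2$,
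$$\big\|\sqrt{p(\cdot-\theta_i)}-\sqrt p\,(1+\theta_ih/2)\big\|_{L^2}=O(\theta_i^2).$$
So the squared Hellinger distance between $p_i$ and $p(\cdot-\theta_i)$ is $O(\theta_i^4B^4+N^{-2d})$. Its sum over all entries is $O(B^4\|\theta\|_4^4+N^{-d})=o(1)$. The output of the independent walks is thus within total variation distance $o(1)$ of $\theta+X$.

**Step 3: the information budget.** Before exit, the conditional mean of an increment of $w_t^2$ is at least $t_0(1-2|\theta_i|B)$. By optional stopping, the overshoot bound and (F.3),
$$\mathbb Et_i\le(1+o(1))\,\mathbb Ew_{t_i}^2\le J+o(1),$$
uniformly in $i$.

Let $\mathcal T=\operatorname{diag}(t_i)$. By (F.2), $\|\mathcal T\|_{\rm op}\le B^2\log^2N$ with probability tending to one. Truncate the $t_i$ at this level, and apply Lemma A.3 to the matrices $t_i\Pi'e_ie_i^\top\Pi'$. Their norms are at most $N^{-\varepsilon}B^2\log^2N$. Hence $\Pi'\mathcal T\Pi'\preceq(1+\eta/3)J\,\Pi'$ with probability tending to one.

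Finally, the Cauchy–Schwarz inequality gives
$$\mathcal T\preceq(1+\eta/3)\,\Pi'\mathcal T\Pi'+(1+3/\eta)\,(I-\Pi')\mathcal T(I-\Pi').$$
Since $(1+\eta/3)^2<1+\eta$ and $B^2\log^2N=o(N^\varepsilon)$, this proves (F.1) with probability tending to one. The number of steps is at most $N^dB^2t_0^{-1}\log^2N$, so the algorithm is efficient. ∎

## References

[BB] M. Brennan, G. Bresler. Reducibility and statistical-computational gaps from secret leakage. COLT 2020; arXiv:2005.08099.

[BBvH] A. Bandeira, M. Boedihardjo, R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.* 234 (2023).

[BKW] A. Bandeira, D. Kunisky, A. Wein. Computational hardness of certifying bounds on constrained PCA problems. ITCS 2020.

[BM] D. Banerjee, Z. Ma. Optimal signal detection in some spiked random matrix models: likelihood ratio tests and linear spectral statistics. *Ann. Statist.* 50 (2022).

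[CL] H. W. Chung, J. O. Lee. Weak detection in the spiked Wigner model. *IEEE Trans. Inform. Theory* 68 (2022).

[Ea] M. Eaton. *Group Invariance Applications in Statistics.* IMS, 1989.

[EKJ] A. El Alaoui, F. Krzakala, M. Jordan. Fundamental limits of detection in the spiked Wigner model. *Ann. Statist.* 48 (2020).

[FS] D. Fu, Y. Sohn. Low-degree estimation thresholds in planted hypergraphs and tensor PCA. arXiv:2605.30113.

[Ja] S. Janson. Random regular graphs: asymptotic distributions and contiguity. *Combin. Probab. Comput.* 4 (1995).

[KTJ] J. Kosterlitz, D. Thouless, R. Jones. Spherical model of a spin-glass. *Phys. Rev. Lett.* 36 (1976).

[Le] F. Lehner. Computing norms of free operators with matrix coefficients. *Amer. J. Math.* 121 (1999).

[LWY] R. Liu, Z. Wang, J. Yao. Alignment and matching tests for high-dimensional tensor signals by tensor contraction. arXiv:2411.01732.

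[LZ] Y. Luo, A. Zhang. Open problem: average-case hardness of hypergraphic planted clique detection. COLT 2020; arXiv:2009.05870.

[MaW] Z. Ma, Y. Wu. Computational barriers in minimax submatrix detection. *Ann. Statist.* 43 (2015).

[MOO] E. Mossel, R. O'Donnell, K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.* 171 (2010).

[MSS] E. Mossel, A. Sly, Y. Sohn. Weak recovery, hypothesis testing, and mutual information in stochastic block models and planted factor graphs. STOC 2025.

[MW] A. Moitra, A. Wein. Precise error rates for computationally efficient testing. arXiv:2311.00289.

[NR] A. Nagda, P. Raghavendra. On optimal distinguishers for planted clique. Preprint, 2025.

[Ob] J. Obłój. The Skorokhod embedding problem and its offspring. *Probab. Surv.* 1 (2004).

[OMH] A. Onatski, M. Moreira, M. Hallin. Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* 41 (2013).

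[PWBM] A. Perry, A. Wein, A. Bandeira, A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.* 46 (2018).

[RM] E. Richard, A. Montanari. A statistical model for tensor PCA. NeurIPS 2014.

[SGC] M. E. A. Seddik, M. Guillaud, R. Couillet. When random tensors meet random matrices. *Ann. Appl. Probab.* 34 (2024).

[ST] A. Smith, A. Thakurta. Fully adaptive composition for Gaussian differential privacy. Preprint, 2022.

[TMZK] H. Tabanelli, P. Mergny, L. Zdeborová, F. Krzakala. Computational thresholds in multi-modal learning via the spiked matrix-tensor model. arXiv:2506.02664.

[Tr] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12 (2012).

[ZX] A. Zhang, D. Xia. Tensor SVD: statistical and computational limits. *IEEE Trans. Inform. Theory* 64 (2018).
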